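# Local saddle points of polynomials: sharp thresholds for finite convergence of Lasserre's hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract** Local saddle points of a polynomial $f(x,y)$ on $\mathbb R^n\times\mathbb R^m$ can be sought by minimizing $f$ subject to the first- and second-order necessary conditions. Lasserre's hierarchy for this problem is known to converge finitely, or to detect infeasibility, when the real critical set is compact. We determine the degrees and dimensions for which compactness can be dropped. With $N=n+m$, the conclusion holds for every polynomial of degree at most $d$ if and only if $N\le4$, or $d\le2$, or $d=3$ and either $N=5$ or $nm=0$. This answers a question of Nie. Adding the compound matrices of the signed Hessian up to order $\lceil (N-1)/3\rceil$ gives finite convergence for every polynomial. In exact arithmetic, the resulting algorithm always terminates. It finds all local saddle points on each level of $f$ that has at most a prescribed number of points satisfying the necessary conditions.

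**Keywords** Saddle point · Polynomial optimization · Lasserre's hierarchy · Finite convergence · Quadratic form

**Mathematics Subject Classification** 90C22 · 90C23 · 90C47 · 14P10

## 1 Introduction

Let $f(x,y)$ be a real polynomial on $\mathbb R^n\times\mathbb R^m$, and put $N:=n+m$. Following [1], a pair $(x^*,y^*)$ is a *local saddle point* if
$$f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)$$
for all $x$ near $x^*$ and all $y$ near $y^*$. We allow $n$ or $m$ to be zero, so local minimizers are included. Write
$$H=H_f:=\operatorname{diag}(\nabla_x^2f,\,-\nabla_y^2f).$$

**Definition 1.1** A point where $\nabla f=0$ and $H\succeq0$ is a *second-order point*. The value of $f$ there is a *second-order value*.

Every local saddle point is a second-order point. Nie [19] computed the second-order values for $m=0$ by Lasserre's hierarchy [14]. He proved finite convergence when the real critical set $V_{\mathbb R}(\nabla f)$ is compact, and flat truncation when it is finite. He left open whether compactness can be removed [19, Remark 3.2]. Zhao and Zhou [23] treated local saddle points. Their algorithm terminates when there are finitely many second-order points [23, Theorem 4.2]. Their relaxations converge finitely under an archimedean condition together with finiteness of the relevant real critical set [23, Theorems 4.3 and 4.4].

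Without the Hessian constraint, gradient relaxations need no compactness [18, 20]. For general matrix constraints, Huang and Nie [9] proved finite convergence under archimedeanness, nondegeneracy, strict complementarity and second-order sufficiency. Global saddle points [21] and local minimizers [8] have been computed under genericity assumptions. Jing, Tang, Zhao and Zhou [12] recently extended the second-order approach to Nash equilibrium problems, where they find all second-order points if these are finite in number and constraint qualifications hold.

This paper settles Nie's question, both for minimizers and for saddle points. The relaxations of [19, 23] converge finitely, or detect infeasibility, for every $f$ of degree at most $d$ exactly when
$$N\le 4,\qquad\text{or}\qquad d\le2,\qquad\text{or}\qquad d=3\ \text{ and }\ (N=5\ \text{ or }\ nm=0). \tag{1.1}$$
In these cases, flat truncation requires only that the problem have finitely many minimizers. In five variables the failure can be a fixed gap: we give a polynomial whose only second-order value is $1$, while every relaxation has value at most $0$.

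We also repair the hierarchy in every dimension. If the compound matrices of $H$ up to order $j$ are required to be positive semidefinite, finite convergence holds for all $f$ whenever $N\le3j+1$. Any universal repair by polynomial matrix inequalities in the entries of $H$ has size exponential in $N$. The repaired hierarchy yields an algorithm that terminates for every polynomial.

Our use of quadratic forms follows Jacobi and Prestel [11], who studied when a compact set has an archimedean quadratic module. The Pfister form argument in Lemma 4.1 and the leading-term obstruction in Sect. 5 go back to their work. What produces the thresholds here is that the rank of $H$ and the dimension of an obstructing critical variety add up to at most $N$, and to at most $N-1$ for cubics.

Section 2 collects the tools. Section 3 describes the relaxations and the algorithm, and Sect. 4 proves convergence. The examples showing sharpness are in Sect. 5. Section 6 states what remains open.

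## 2 Preliminaries

### 2.1 Notation

We write $w=(x,y)$, and $\mathbb R[w]_d$ for the polynomials of degree at most $d$. The vanishing ideal of $S\subseteq\mathbb R^N$ is $\mathcal I(S)$. The dimension of a semialgebraic set is that of its Zariski closure.

The $i$-th *compound* $G^{[i]}$ of a square matrix $G$ is the matrix of its $i\times i$ minors. By the Cauchy–Binet formula,
$$(P^TGP)^{[i]}=(P^{[i]})^TG^{[i]}P^{[i]}. \tag{2.1}$$
In particular, $G\succeq0$ implies $G^{[i]}\succeq0$. For $a=(a_1,\dots,a_r)$, put $a_I:=\prod_{i\in I}a_i$, with $a_\emptyset=1$, and
$$D_j(a):=\operatorname{diag}\big(a_I:\ I\subseteq\{1,\dots,r\},\ |I|\le j\big).$$

### 2.2 Quadratic modules and moments

A *quadratic module* is a subset of $\mathbb R[w]$ that contains $1$ and is closed under addition and under multiplication by squares. For a symmetric polynomial matrix $G$, the quadratic module $\mathrm Q(G)$ consists of the sums of terms $q^2$ and $v^TGv$, with $q$ a polynomial and $v$ a polynomial vector. Its truncation $\mathrm Q_k(G)$ allows only $\deg q\le k$ and $2\deg v+\deg G\le2k$. For a tuple $h$, $\mathrm I_{2k}(h)$ is the span of the multiples of its entries that have degree at most $2k$.

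For a linear functional $L$ on $\mathbb R[w]_{2k}$ and $t\le k$, the moment matrix $M_t(L)$ represents the form $q\mapsto L(q^2)$ on $\mathbb R[w]_t$. Suppose that $M_t(L)\succeq0$ and, for some $1\le s\le t$,
$$\operatorname{rank}M_t(L)=\operatorname{rank}M_{t-s}(L). \tag{2.2}$$
Then $L$ has a unique representing measure on $\mathbb R[w]_{2t}$. This measure is finitely atomic, and its *atoms* are the common zeros of $\ker M_t(L)$ [5, 16]. Condition (2.2) is called *flat truncation*.

### 2.3 Quadratic forms and real fields

A symmetric matrix $G$ over a field $F\supseteq\mathbb R$ is *strongly anisotropic* if every finite relation $\sum_iv_i^TGv_i=0$ over $F$ forces $Gv_i=0$ for all $i$. This property is invariant under congruence. For nonsingular $G$ it is the usual notion. We use the following classical results.

**(F1)** (Artin–Schreier, Pfister [13]) If no ordering of $F$ makes $a_1,\dots,a_r\in F^*$ all positive, then for some $l$ the orthogonal sum of $2^l$ copies of the Pfister form $D_r(a)$ is hyperbolic. An element that is nonnegative in every ordering is a sum of squares.

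**(F2)** (Bröcker–Prestel [4, 22]) If a nonsingular diagonal form is strongly anisotropic and is indefinite in every ordering, then $F$ has a nontrivial valuation, with formally real residue field, for which all residue forms are strongly anisotropic. To get the residue forms, group the entries by their values in $\Gamma/2\Gamma$, where $\Gamma$ is the value group. Then divide each group by one of its members, rescale by squares to obtain units, and take residues.

**(F3)** (Baer–Krull, Abhyankar [6]) A valuation with formally real residue field $\bar F$ is trivial on $\mathbb R$, and
$$\operatorname{trdeg}_{\mathbb R}\bar F+\dim_{\mathbb Q}(\Gamma\otimes\mathbb Q)\le\operatorname{trdeg}_{\mathbb R}F.$$
Every ordering of $\bar F$ lifts to an ordering of $F$ in which each unit has the sign of its residue. In this lift, one may prescribe the signs of elements whose values are independent in $\Gamma/2\Gamma$.

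**(F4)** (Artin–Lang [3]) Let $\mathfrak p\subset\mathbb R[w]$ be prime. If finitely many polynomials are positive in some ordering of the fraction field of $\mathbb R[w]/\mathfrak p$, then they are all positive at some real zero of $\mathfrak p$.

**(F5)** (Jacobi [10]; see also [17]) If a quadratic module contains $R-\|w\|^2$ for some $R$ and does not contain $-1$, then its elements are all nonnegative at some point of $\mathbb R^N$.

We also need a separation argument.

**Lemma 2.1** *Let $G$ be a strongly anisotropic $\ell\times\ell$ matrix over $F$, and let $U\subseteq F^\ell$ be a finite-dimensional real subspace. There is an $\mathbb R$-linear map $L:F\to\mathbb R$ with $L(v^TGv)>0$ for all $v\in U$ such that $Gv\ne0$.*

*Proof* Take a unit sphere in a complement of $U\cap\ker G$ in $U$. Its image under $v\mapsto v^TGv$ is a compact subset of a finite-dimensional real subspace of $F$. By strong anisotropy, the convex hull of this image misses $0$. Separate it strictly from $0$, and extend the functional to $F$. □

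## 3 Computation of local saddle points

### 3.1 Optimality conditions

For $\theta\in\mathbb R$ let $g:=f-\theta$, and for $\theta=-\infty$ let $g:=1$. Let $h$ be a possibly empty tuple of polynomials of degree one. Consider
$$\begin{cases}f_*:=\min\ f(w)\\ \text{subject to }\ \nabla f(w)=0,\quad H(w)\succeq0,\quad g(w)\ge0,\quad h(w)=0.\end{cases}\tag{3.1}$$
Denote the feasible set by $K$ and the set of minimizers by $K_*$. Infeasible minimization problems have value $+\infty$. A polynomial has finitely many critical values [20], so $f(K)$ is finite. For empty $h$, the number $f_*$ is the least second-order value that is at least $\theta$.

A second-order point with $H\succ0$ is a local saddle point. When $H$ is singular, a further test is needed. The test in [23] keeps the gradient equations among its constraints, so it accepts the origin for $f=x^3-y^2$, which is not a local saddle point. We use the following criterion instead; see [7] for another approach at isolated critical points.

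**Lemma 3.1** *Let $\phi(\xi)$ be a polynomial with $\phi(0)=0$. The origin is a local minimizer if and only if, for some $l\ge1$, the system*
$$\|\xi\|^2+\eta^2=1/l,\qquad 1+\zeta^2\phi(\xi)=0 \tag{3.2}$$
*has no real solution. It is not a local minimizer if and only if, for some $l\ge1$, there are real vectors $b_1,\dots,b_l$ with*
$$\phi(b_1t+\dots+b_lt^l)\equiv-t^l \pmod{t^{l+1}}. \tag{3.3}$$

*Proof* System (3.2) is solvable exactly when $\phi$ is negative somewhere on the ball $\|\xi\|^2\le1/l$. This proves the first claim. Clearly (3.3) rules out local minimality. Conversely, if $0$ is not a local minimizer, the Nash curve selection lemma [3] gives an analytic arc $\xi(t)$ with $\xi(0)=0$ and $\phi(\xi(t))=-ct^l+O(t^{l+1})$, where $c>0$. Rescale $t$ and truncate the arc at degree $l$. □

### 3.2 Semidefinite relaxations

Fix an integer $j\ge1$, called the *depth*. Let $s$ be the least positive integer such that $f,H^{[1]},\dots,H^{[j]}$ have degree at most $2s$. We use this $s$ in (2.2). For $k\ge s$ put
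$$\mathcal M_k:=\mathrm I_{2k}(\nabla f,h)+\mathrm Q_k(g)+\sum_{i=1}^j\mathrm Q_k(H^{[i]}),\qquad \mathcal M:=\bigcup_k\mathcal M_k .$$
The moment relaxation of order $k$ and its dual are the semidefinite programs
$$\rho_k:=\inf\{L(f):\ L\in(\mathbb R[w]_{2k})^*,\ L(1)=1,\ L\ge0\text{ on }\mathcal M_k\}, \tag{3.4}$$
$$\gamma_k:=\sup\{\gamma:\ f-\gamma\in\mathcal M_k\}. \tag{3.5}$$
Both sequences are nondecreasing, and $\gamma_k\le\rho_k\le f_*$.

For $j=1$ and empty $h$, these are the relaxations (3.8), (3.10), (3.11) and (3.13) of [23], and those of [19, Sect. 3] when $m=0$. Those papers round the degrees slightly differently. The resulting hierarchies are interlaced with ours, so the convergence results and counterexamples below apply to them.

### 3.3 An algorithm

All computations are assumed exact. A *slice* is a tuple $(w_i-b_i)_{i\in I}$ with $I\subseteq\{1,\dots,N\}$ and $b_i\in\mathbb Q$. Enumerate the slices as $h^{(0)}=\emptyset,h^{(1)},\dots$. Fix $\mu\in\{1,2,\dots,\infty\}$, which limits the search for points on one level, and let $j:=\max\{1,\lceil(N-1)/3\rceil\}$.

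The first algorithm solves (3.1) for empty $h$.

**Algorithm 3.2** Given $\theta$, let $k:=s$ and $\mathcal C:=\emptyset$.

*Step 1* Solve (3.4) with empty $h$. If it is infeasible, return $+\infty$. Otherwise record $\rho_k$.

*Step 2* For $i=0,\dots,k$, take a minimizer $L$ of (3.4) with $h=h^{(i)}$, if one exists, for which $M_k(L)$ has maximum rank. Whenever (2.2) holds, extract the atoms. Add to $\mathcal C$ those that are second-order points with $f=\rho_k\ge\theta$.

*Step 3* Return $\rho_k$ and $\mathcal C$ if all atoms of some flat truncation for $i=0$ were accepted, or if $|\mathcal C|>\mu$. Otherwise increase $k$ by one and go to Step 1.

To test a point $(x^*,y^*)$, apply Lemma 3.1 to
$$f(x^*+\xi,y^*)-f(x^*,y^*)\qquad\text{and}\qquad f(x^*,y^*)-f(x^*,y^*+\xi).$$
For each of these, run through all triples consisting of $l$, a relaxation order, and a slice in the variables $b_1,\dots,b_l$. Solve the moment feasibility relaxations of (3.2) and of the sliced coefficient equations (3.3). Stop when the former is infeasible, or when a flat truncation of the latter gives a solution of (3.3). The point passes if the first alternative occurs for both polynomials.

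The outer loop, including the halving of $\delta$, is that of [19, 23].

**Algorithm 3.3** Let $\theta:=-\infty$, $\nu:=1$ and $\mathcal S:=\emptyset$.

*Step 1* Run Algorithm 3.2. If it returns $+\infty$, stop. Otherwise call its output $f_\nu$ and $\mathcal C_\nu$.

*Step 2* Add to $\mathcal S$ the points of $\mathcal C_\nu$ that pass the test.

*Step 3* Starting from $\delta=1$, halve $\delta$ until the largest second-order value not exceeding $f_\nu+\delta$ equals $f_\nu$. Compute this value by applying Algorithm 3.2 to $-f$, with $x$ and $y$ exchanged.

*Step 4* Set $\theta:=f_\nu+\delta$, increase $\nu$ by one, and go to Step 1.

## 4 Convergence properties

We begin with two conditions under which strong anisotropy yields an ordering.

**Lemma 4.1** *Let $F\supseteq\mathbb R$ have finite transcendence degree $e$, let $a\in(F^*)^r$, and let $j\ge1$. Suppose $D_j(a)$ is strongly anisotropic. If $r\le2j$ or $e\le j$, then some ordering of $F$ makes all $a_i$ positive.*

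*Proof* Suppose there is no such ordering.

Let $r\le2j$. By (F1), a multiple of $D_r(a)$ has a totally isotropic subspace of half its dimension. The same multiple of $D_j(a)$ is a subform of more than half the dimension, because $\sum_{i\le j}\binom ri>2^{r-1}$. It is therefore isotropic, a contradiction.

For $e\le j$ we use induction on $e$, for all $j$ simultaneously. The form $D_j(a)$ has the entries $1,a_1,\dots,a_r$, so it is indefinite in every ordering. Take a valuation as in (F2). After renumbering, the values of $a_1,\dots,a_\kappa$ form a basis of the span of the values of all $a_i$ in $\Gamma/2\Gamma$. These values are also rationally independent, since $\Gamma$ is torsion-free. By (F3),
$$\operatorname{trdeg}_{\mathbb R}\bar F\le e-\max\{1,\kappa\}.$$
This is impossible for $e=0$, and in general it gives $\kappa\le j$.

For $i>\kappa$, choose $J_i\subseteq\{1,\dots,\kappa\}$ and $t_i\in F^*$ such that $b_i:=a_ia_{J_i}t_i^2$ is a unit. We claim that some ordering of $\bar F$ makes all residues $\bar b_i$ positive.

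If $\kappa=j$, then $\bar F=\mathbb R$. Both $a_i$ and $a_{J_i}$ are entries of $D_j(a)$, and they contribute to the same residue form. That form is definite, so $\bar b_i>0$.

If $\kappa<j$, let $I\subseteq\{\kappa+1,\dots,r\}$ with $|I|\le j-\kappa$. Modulo squares, $b_I$ equals $a_{I\cup J}$ for some $J\subseteq\{1,\dots,\kappa\}$, and $|I\cup J|\le j$. Hence $D_{j-\kappa}(\bar b)$ is a subform of a residue form, and so it is strongly anisotropic. The claim follows by induction.

Lift this ordering by (F3) so that $a_1,\dots,a_\kappa$ are positive. Then all $a_i$ are positive, a contradiction. □

The convergence results hold under any one of the conditions below, where
$$Z:=\{w\in\mathbb R^N:\ \nabla f(w)=0,\ g(w)\ge0,\ h(w)=0,\ \operatorname{rank}H(w)>2j\}.$$

- **(A)** $N\le3j+1$.
- **(B)** $\deg f\le2$; or $\deg f=3$ and either $N\le3j+2$ or $nm=0$.
- **(C)** $\dim Z\le j$.
- **(D)** $\dim\{w\in Z:\|w\|^2>R\}\le j$ for some $R>0$.

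The finiteness assumptions of [23, Theorems 4.3 and 4.4] imply (C). The compactness assumptions of [19, Theorems 3.1 and 3.3] imply (D).

**Proposition 4.2** *Let $p\in\mathbb R[w]$ vanish on $K$. Assume (A), (B) or (C), or assume (D) and $p\in\mathbb R[f]$. Then $-p^{2l}\in\mathcal M$ for some $l\ge1$.*

*Proof* Suppose not.

*Step 1: passing to a field.* This step is standard; see [17, Chap. 2]. The set $J:=\mathcal M\cap-\mathcal M$ is an ideal, and $p\notin\sqrt J$. Choose a prime $\mathfrak p$ that is minimal over $J$ and does not contain $p$. Then
$$q_1,q_2\in\mathcal M,\quad q_1+q_2\in\mathfrak p\quad\Longrightarrow\quad q_1,q_2\in\mathfrak p. \tag{4.1}$$
Indeed, by minimality, $u^2(q_1+q_2)^l\in J$ for some $u\notin\mathfrak p$ and some odd $l$. Every term $u^2q_1^iq_2^{l-i}$ lies in $\mathcal M$, so every term lies in $J$. In particular $u^2q_1^l\in\mathfrak p$, which proves (4.1).

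Let $F$ be the fraction field of $\mathbb R[w]/\mathfrak p$, and let $e$ be its transcendence degree. Every symmetric polynomial matrix $G$ with $\mathrm Q(G)\subseteq\mathcal M$ is strongly anisotropic over $F$. To see this, diagonalize $G$ over $F$ by a congruence with polynomial entries. The diagonal entries come from $\mathcal M$, so we may clear denominators and apply (4.1). In particular, $F$ is formally real.

Every $\mathbb R$-derivation of $F$ kills $f$, because $\nabla f=0$ in $F$. So $f$ is algebraic over $\mathbb R$, and it equals a real constant $c$ in $F$. If $c<\theta$, then $g+(\theta-c)\in\mathfrak p$ contradicts (4.1). Thus every real zero of $\mathfrak p$ satisfies $\nabla f=0$, $h=0$, $f=c$ and $g\ge0$.

*Step 2: lower bounds on rank and dimension.* Choose a polynomial matrix $P$ with $\det P\notin\mathfrak p$ and
$$P^THP\equiv\operatorname{diag}(a_1,\dots,a_r,0,\dots,0)\pmod{\mathfrak p},\qquad a_i\notin\mathfrak p .$$
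By (2.1), each $a_I$ with $|I|\le j$ is congruent modulo $\mathfrak p$ to an element of $\mathcal M$. Hence $D_j(a)$ is strongly anisotropic over $F$.

If some ordering made all $a_i$ positive, (F4) would give a real zero of $\mathfrak p$ at which all $a_i$ and $(p\det P)^2$ are positive. This would be a point of $K$ with $p\neq0$. So Lemma 4.1 gives
$$r\ge2j+1,\qquad e\ge j+1. \tag{4.2}$$

*Step 3: condition (A).* As $\partial$ ranges over the $\mathbb R$-derivations of $F$, the vectors $v=(\partial w_1,\dots,\partial w_N)$ form an $e$-dimensional subspace of $F^N$. Differentiating $\nabla f=0$ gives $\nabla^2f\,v=0$. Write $v=(v_x,v_y)$. The mixed terms cancel in the identity
$$v^THv=(v_x,-v_y)^T\,\nabla^2f\,v=0 .$$
Strong anisotropy gives $Hv=0$. Therefore $r+e\le N$, and (4.2) yields $N\ge3j+2$. This contradicts (A).

*Step 4: condition (B).* Now $H$ has degree at most one. Apply Lemma 2.1 to $\operatorname{diag}(1,H)$ and the vectors whose entries have degree at most one. Normalize $L(1)=1$, and translate the coordinates so that $L(w)=0$. Then $H(0)=L(H)\succeq0$.

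Let $\Psi:=(\nabla_xf,-\nabla_yf)$. The symmetric part of its Jacobian is $H$, and $\deg\Psi\le2$. Euler's identity gives
$$w^THw+w^TH(0)w=2w^T\Psi-2w^T\Psi(0).$$
The functional $L$ vanishes on the right side and is nonnegative on each term on the left. So $L(w^TH(0)w)=0$. Writing $w^TH(0)w$ as a sum of squares of linear forms, we see that the entries of $H(0)w$ lie in $\mathfrak p$.

Let $W\subseteq\mathbb R^N$ be the common zero set of $\mathfrak p\cap\mathbb R[w]_1$. Each $q$ in this space has $q(0)=L(q)=0$. Hence $W$ is a linear subspace, $\mathcal I(W)\subseteq\mathfrak p$, and $W\subseteq\ker H(0)$.

For real $v\in\ker H(0)$ we have $L(v^THv)=0$, so the entries of $Hv$ lie in $\mathfrak p\cap\mathbb R[w]_1$. Consequently,
$$r\le N-\dim W,\qquad H(w)v=0\quad\text{for all }w\in W,\ v\in\ker H(0). \tag{4.3}$$
Since $H(0)$ is positive definite on the orthogonal complement of its kernel, it follows that $H(w)\succeq0$ for all $w\in W$ near $0$.

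Suppose $\nabla f$ vanishes on $W$. Then $f$ is constant on $W$, and the constant is $c$ because $\mathcal I(W)\subseteq\mathfrak p$. Also $h$ vanishes on $W$. So a neighbourhood of $0$ in $W$ lies in $K$, and $p\in\mathcal I(W)\subseteq\mathfrak p$, which is false.

Thus $\nabla f$ does not vanish identically on $W$. This contradicts each alternative in (B):

- If $\deg f\le2$, the entries of $\nabla f$ lie in $\mathfrak p\cap\mathbb R[w]_1$, so they vanish on $W$.
- If $nm=0$, then $H=\pm\nabla^2f$, and (4.3) shows that $\nabla f$ is constant on $W$. The entries of this constant lie in $\mathfrak p$, so they are zero.
- In any case $\mathfrak p\supsetneq\mathcal I(W)$, so $e<\dim W$ and $r+e\le N-1$. By (4.2), $N\ge3j+3$.

*Step 5: conditions (C) and (D).* Let $q\notin\mathfrak p$. Applying (F4) to $(qa_1\cdots a_r)^2$ gives a point of $Z$ where $q\ne0$. So $\mathcal I(Z)\subseteq\mathfrak p$ and $\dim Z\ge e>j$. This contradicts (C).

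Assume (D) and $p\in\mathbb R[f]$. If $\|w\|^2-R$ were positive in some ordering of $F$, the same argument would show that the set in (D) has dimension at least $e>j$. So $R-\|w\|^2$ is a sum of squares in $F$. Clearing denominators and using (4.1), we get
$$-1\notin\mathcal M+\mathfrak p+\mathrm Q(R-\|w\|^2).$$
By (F5), $K$ contains a real zero of $\mathfrak p$, so $c\in f(K)$. Since $p\in\mathbb R[f]$ vanishes on $K$, it is divisible by $f-c$. Thus $p\in\mathfrak p$, a contradiction. □

Finite convergence follows by interpolation and a device from [18, Lemma 2.1].

**Theorem 4.3** *Assume one of (A), (B), (C) and (D). The relaxations of depth $j$ have the following properties.*

(i) *If (3.1) is infeasible, then (3.4) is infeasible and (3.5) is unbounded for all large $k$.*

(ii) *If (3.1) is feasible, then $\gamma_k=\rho_k=f_*$ for all large $k$.*

(iii) *Assume (A), (B) or (C), and let $K_*$ be finite and nonempty. There is $t$ such that, for all large $k$, every minimizer of (3.4) satisfies (2.2) and has its atoms in $K_*$.*

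*In particular, (i)–(iii) hold for every polynomial at depth $j=\max\{1,\lceil(N-1)/3\rceil\}$.*

*Proof* (i) Proposition 4.2 with $p=1$ gives $-1\in\mathcal M$. Hence also $f=\frac14(f+1)^2-\frac14(f-1)^2\in\mathcal M$. For large $k$, the cone $\mathcal M_k$ contains $-1$ and $f-\gamma$ for every $\gamma\ge0$.

(ii) Suppose $-p^{2l}\in\mathcal M$. The univariate polynomial $1+t+t^{2l}$ is nonnegative, so it is a sum of squares. For $\epsilon>0$,
$$\epsilon\pm p=\epsilon\big(1\pm p/\epsilon+(p/\epsilon)^{2l}\big)+\epsilon^{1-2l}(-p^{2l}).$$
Hence, for all $k$ beyond a bound independent of $\epsilon$,
$$\epsilon\pm p\in\mathcal M_k\ \text{ for all }\epsilon>0,\qquad L(p)=0\ \text{ for all }L\text{ feasible in (3.4)}. \tag{4.4}$$

Let $f_*=c_1<c_2<\cdots$ be the values of $f$ on $K$. Choose $\pi_i\in\mathbb R[f]$ that equals $1$ where $f=c_i$ and vanishes on the rest of $K$. Then
$$p_0:=f-f_*-\sum_{i\ge2}(c_i-c_1)\pi_i^2$$
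lies in $\mathbb R[f]$ and vanishes on $K$. By Proposition 4.2 and (4.4), for large $k$ we have $f-f_*+\epsilon\in\mathcal M_k$ for all $\epsilon>0$. So $\gamma_k\ge f_*$.

(iii) Let $t:=|K_*|-1+s$, let $k$ be large, and let $L$ be a minimizer. From $L(f)=f_*$ and $L(p_0)=0$ we get $L(\pi_i^2)=0$ for $i\ge2$.

Let $q$ belong to a fixed basis of $\mathcal I(K_*)\cap\mathbb R[w]_{2t}$. The Cauchy–Schwarz inequality gives $L(q\pi_i)=0$ for $i\ge2$. The polynomial $q(1-\sum_{i\ge2}\pi_i)$ vanishes on $K$, so $L$ kills it by Proposition 4.2 and (4.4). Therefore $L(q)=0$. The order required for this does not depend on $L$.

Let $\ell_\omega$, for $\omega\in K_*$, be interpolation polynomials of degree at most $|K_*|-1$. For $q\in\mathbb R[w]_{2t}$, the difference $q-\sum_\omega q(\omega)\ell_\omega^2$ vanishes on $K_*$. So
$$L(q)=\sum_{\omega\in K_*}L(\ell_\omega^2)\,q(\omega).$$
Both ranks in (2.2) equal the number of positive weights in this sum. □

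For the original hierarchy, the result is sharp.

**Theorem 4.4** *Fix $n$, $m$ and $d$, and let $j=1$.*

(i) *If (1.1) holds, then all three conclusions of Theorem 4.3 hold for every $f$ of degree at most $d$.*

(ii) *If (1.1) fails, there is $f$ of degree at most $d$ with no second-order point such that, for $\theta=-\infty$ and empty $h$, $\rho_k\le0$ for all $k$.*

(iii) *If $N\ge5$ and $d\ge5$, there is also $f$ of degree at most $d$ that has a local saddle point and satisfies $f_*=1$ and $\rho_k\le0$ for all $k$, for the same $\theta$ and $h$.*

*Proof* Condition (1.1) implies (A) or (B), which proves (i). If (1.1) fails, then either $d\ge4$ and $N\ge5$, or $d=3$, $N\ge6$ and $nm\ne0$. These cases are Examples 5.2 and 5.3. Item (iii) is Example 5.4. □

Finally, we remove the finiteness assumption from the termination statement of [23, Theorem 4.2].

**Theorem 4.5** *For every polynomial $f$ and every finite $\mu$, Algorithm 3.3 stops after finitely many semidefinite programs. Its output satisfies the following.*

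(i) *The numbers $f_1<f_2<\cdots$ are exactly the second-order values.*

(ii) *The set $\mathcal S$ consists exactly of the local saddle points in $\bigcup_\nu\mathcal C_\nu$.*

(iii) *Either $|\mathcal C_\nu|>\mu$, or $\mathcal C_\nu$ is the set of all second-order points with value $f_\nu$.*

*If $f$ has finitely many second-order points, the same holds for $\mu=\infty$, and then $\mathcal S$ is the set of all local saddle points.*

*Proof* Consider Algorithm 3.2, and let $K$ and $K_*$ refer to empty $h$. Since $\rho_k\le f_*$, every accepted atom lies in $K_*$ and certifies $\rho_k=f_*$. If $K_*$ is empty or finite, the algorithm stops by Theorem 4.3.

Suppose $K_*$ is infinite. An infinite semialgebraic set has a coordinate projection that contains an interval. We can therefore fix a coordinate at any one of infinitely many rational values and keep a nonempty intersection. Repeat this while the intersection is infinite. This produces infinitely many slices that meet $K_*$ in pairwise disjoint, finite, nonempty sets. Each such set is the set of minimizers of the sliced problem. By Theorem 4.3(ii) and (iii), each eventually contributes a point to $\mathcal C$. So the algorithm stops.

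If it stops with $|\mathcal C|\le\mu$, then all atoms of a flat truncation of a maximum-rank minimizer $L$ were accepted. For $\omega\in K_*$, the average of $L$ and evaluation at $\omega$ is also a minimizer. By maximality of the rank, every polynomial in $\ker M_t(L)\subseteq\ker M_k(L)$ vanishes at $\omega$. So $\omega$ is an atom, and $\mathcal C=K_*$.

The pointwise test is correct by Lemma 3.1, and it terminates. Indeed, if (3.2) has no real solution, a relaxation of it is infeasible by the real Nullstellensatz. If (3.3) has a real solution, some slice makes its real solution set finite and nonempty, as above. Every feasible functional of high order then has a flat truncation supported on this set [15, Proposition 4.6].

There are finitely many second-order values. Hence the halving in Algorithm 3.3 ends, no value is skipped, and the outer loop ends. □

## 5 Examples

In this section $\theta=-\infty$ and $h$ is empty. We name some of the coordinates of $w$ as $u_i$ and $z_i$, and $f$ does not depend on the others. Put $\varepsilon_i=1$ if $u_i$ is a coordinate of $x$, and $\varepsilon_i=-1$ otherwise. The assignment of coordinates to $x$ and $y$ is arbitrary unless specified.

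**Lemma 5.1** *Let $\omega(z)$ be a polynomial map with $f\circ\omega=0$ and $(\nabla f)\circ\omega=0$. Let $G$ be a symmetric polynomial matrix such that $\operatorname{diag}(1,G\circ\omega)$ is congruent over $\mathbb R(z)$ to a diagonal polynomial matrix. Suppose that any two nonzero entries of the latter whose lexicographic leading exponents agree modulo $2$ have leading coefficients of the same sign. Then, for every $k$, there is a functional $L$ with $L(1)=1$ and $L(f)=0$ that is nonnegative on $\mathrm I_{2k}(\nabla f)+\mathrm Q_k(G)$.*

*Proof* In a sum of diagonal entries multiplied by squares of polynomials, the leading terms cannot cancel. So $\operatorname{diag}(1,G\circ\omega)$ is strongly anisotropic. Apply Lemma 2.1 to the vectors $v\circ\omega$ with $\deg v\le k$, obtaining a functional $\Lambda$. Put $L(q):=\Lambda(q\circ\omega)/\Lambda(1)$. □

**Example 5.2** Let $N\ge4j+1$ and $r=2j+1$. Put $a_i=z_i$ for $i\le2j$ and $a_r=-1-z_1\cdots z_{2j}$, and let
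$$f=\sum_{i=1}^r\varepsilon_iu_i^2a_i(z). \tag{5.1}$$
The polynomials $2a_i$ are diagonal entries of $H$, and they are never all nonnegative. So $f$ has no second-order point.

On the subspace $u=0$ we have $f=0$, $\nabla f=0$ and, after reordering, $H=2\operatorname{diag}(a,0)$. The leading exponents of $a_I$ and $a_{I'}$ agree modulo $2$ only if $I$ and $I'$ are equal or complementary. Two sets of size at most $j$ cannot be complementary. Lemma 5.1 with $G=\operatorname{diag}(H^{[1]},\dots,H^{[j]})$ gives $\rho_k\le0$ for all $k$ at depth $j$.

For $j=1$, this is the quartic in five variables
$$\varepsilon_1u_1^2z_1+\varepsilon_2u_2^2z_2-\varepsilon_3u_3^2(1+z_1z_2).$$

**Example 5.3** Let $j=1$, $N\ge6$ and $nm\ne0$. Place $z_1,z_2,z_3$ in one of the groups $x,y$, and place $u_1$ in the other. Consider the cubic
$$f=\sum_{i=1}^3\varepsilon_iu_i^2z_i+u_1(1+z_3+z_1z_2).$$
If $H\succeq0$, its diagonal gives $z_1,z_2,z_3\ge0$. Its $(z_1,z_2)$ block has zero diagonal and off-diagonal entry $\pm u_1$, so $u_1=0$. Then $f_{u_1}=1+z_3+z_1z_2>0$. Hence there is no second-order point.

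On the surface $u=0$, $z_3=-1-z_1z_2$, both $f$ and $\nabla f$ vanish. The derivatives $f_{u_1z_i}$ do not occur in $H$, so on this surface
$$H=2\operatorname{diag}(z_1,\ z_2,\ -1-z_1z_2,\ 0,\dots,0). \tag{5.2}$$
Lemma 5.1 gives $\rho_k\le0$ for all $k$. By contrast, when $nm=0$ the second-order points of a cubic form a spectrahedron, as shown by Ahmadi and Zhang [2].

**Example 5.4** Let $j=1$ and $N\ge5$. Put $\psi(t)=10t^3-15t^4+6t^5+3\varepsilon_1t^3(1-t)^2$ and
$$f=\psi(u_1)+\varepsilon_1u_1^2(1-u_1)^2z_1+\varepsilon_2u_2^2z_2-\varepsilon_3u_3^2(1+z_1z_2).$$
We have $2z_2f_{z_2}-u_2f_{u_2}-u_3f_{u_3}=2\varepsilon_3u_3^2$, so $u_3=0$ at every critical point. The equations $f_{z_2}=f_{z_1}=0$ then give $u_2=0$ and $u_1\in\{0,1\}$. All points of this form are critical.

Where $u=(0,0,0)$, we have $f=0$ and (5.2) holds. None of these points is a second-order point, and Lemma 5.1 gives $\rho_k\le0$ for all $k$.

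Where $u=(1,0,0)$, we have $f=1$. Since $\psi'(1)=0$ and $\psi''(1)=6\varepsilon_1$,
$$f-1=\varepsilon_1(u_1-1)^2b_1+\varepsilon_2u_2^2b_2+\varepsilon_3u_3^2b_3,$$
with polynomials $b_i$ that all equal $1$ at $u=(1,0,0)$, $z=(-2,1)$. This point is therefore a local saddle point, and $f_*=1$.

The compound matrices in Theorem 4.3 have total size less than $2^N$. A variant of Example 5.2 shows that exponential size cannot be avoided by using other consequences of $H\succeq0$. Several constraints count here as one block diagonal constraint.

**Proposition 5.5** *Let $G(X)$ be a symmetric $\ell\times\ell$ polynomial matrix in the entries of a symmetric matrix $X$ with the block structure of $H$. Suppose that $G(X)\succeq0$ whenever $X\succeq0$, and that*
$$\ell(\ell+1)/2<2^{\lfloor N/2\rfloor}-1 .$$
*Then there is $f$ with no second-order point for which the moment relaxation of $\nabla f=0$, $G(H_f)\succeq0$ is feasible at every order.*

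*Proof* Let $r=\lfloor N/2\rfloor$, and let $u$ be the first $r$ coordinates. Diagonalize $G(2\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0))$ by a polynomial congruence $P(\lambda)$ with $\det P\ne0$. Let $b_1,\dots,b_{\ell'}$ be the nonzero diagonal entries, and put $b_0=1$. These polynomials are nonnegative on the positive orthant, so their lexicographic leading coefficients are positive.

By counting, there is a nonempty $C\subseteq\{1,\dots,r\}$ whose indicator vector $\mathbf 1_C$ is not congruent modulo $2$ to the sum of two of their leading exponents. Let $i_0=\min C$, and put
$$a_i=z_i\quad(i\ne i_0),\qquad a_{i_0}=-1-z_{i_0}\prod_{i\in C}z_i .$$
Define $f$ by (5.1). The $a_i$ are never all nonnegative, so $f$ has no second-order point.

The map $T\alpha:=\alpha+\alpha_{i_0}\mathbf 1_C$ strictly preserves the lexicographic order. Hence the substitution $\lambda=a(z)$ turns a polynomial with leading term $\beta\lambda^\alpha$ into one with leading term $(-1)^{\alpha_{i_0}}\beta z^{T\alpha}$. In particular, $\det P(a)\neq0$.

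Modulo $2$, the kernel of $T$ is $\{0,\mathbf 1_C\}$. By the choice of $C$, if the leading exponents of $b_i(a)$ and $b_{i'}(a)$ agree modulo $2$, then so do those of $b_i$ and $b_{i'}$. The leading coefficients of $b_i(a)$ and $b_{i'}(a)$ then have the same sign. Apply Lemma 5.1 on $u=0$. □

## 6 Conclusions and discussions

Condition (1.1) describes exactly the degrees and dimensions in which the relaxations of [19, 23] converge finitely for every polynomial. Compound matrices extend finite convergence to all remaining cases, and they give an algorithm that terminates without any assumption on the critical set.

Three questions remain open here.

1. Depth $j$ suffices for $N\le3j+1$ and fails for some $f$ when $N\ge4j+1$. These bounds meet only for $j=1$.
2. We give no bound on the relaxation order, and we make no efficiency claim for the algorithm.
3. Suppose a level has infinitely many second-order points and all the sampled ones fail the test. The algorithm then does not decide whether that level contains a local saddle point. Quantifier elimination can decide this, but a practical semidefinite method would be of interest.
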